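# The Power and Limits of Linear Estimators in Quantitative Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear estimator for quantitative group testing (QGT) scores each of $n$ items by an affine function of the test outcomes and reports the $k$ highest scores. We ask how many tests it needs when both the pools and the scores may be chosen freely. For $k=n^\theta$ defectives and noiseless tests, we prove that finding all but an $\varepsilon$ fraction of them takes $\Theta(k\min\{1/\varepsilon,\log n\})$ tests. Thus an explicit linear estimator finds 99% of the defectives from $O(k)$ tests, which is the information-theoretic order. Once $\varepsilon\le1/\log n$, no linear estimator improves on the order $k\log n$ of correlation scores. For fixed $\varepsilon>0$, the construction is order-optimal among all decoders at every level of Gaussian noise. Under Z-channel noise no such saving exists.

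## 1 Introduction

In QGT, a test reports how many defective items a pool contains. Li, Sangwan, Li and Mazumdar [1] compare two decoders for this problem. One is a linear estimator that ranks items by their correlation with the outcomes. The other is a least squares estimator (LSE) that searches over all supports. At low noise their guarantees differ by a factor of order $\log n$.

We ask whether this factor is the price of linearity, or only of the particular pools and scores used. The answer depends on how many defectives may be missed, and we determine the dependence. Throughout, $k=n^\theta$ for a fixed $\theta\in(0,1)$.

### 1.1 Noiseless Model

With unrestricted decoding, the optimal number of non-adaptive tests has order $k\log(n/k)/\log k=\Theta(k)$ [2]. Hahn-Klimroth and Müller [3] reach this order in polynomial time with a nonlinear decoder. The guarantees for correlation scores, due to Gebhard et al. [4] and to [1], have order $k\log n$. We know of no earlier linear estimator that finds most of the defectives from $o(k\log n)$ tests in this regime.

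### 1.2 Additive Gaussian Noise Model

Hahn-Klimroth and Kaaser [5] analyzed correlation scores under Gaussian noise. For noise variance $\sigma^2$, the bound in [1] is $O((k+\sigma^2)\log n)$. Mazumdar and Sangwan [6] obtained the same order for Gaussian measurement matrices. The LSE bound and the converse in [1] both have order $k\log(n/k)/\log(1+k/\sigma^2)$.

### 1.3 Noisy Z-Channel

Here each defective in each pool goes uncounted with a fixed probability. Correlation scores succeed with $O(k\log n)$ tests [5, 1]. A converse of this order is given in [1] under an assumption that forces large pools.

### 1.4 Linear Decoding in Other Settings

Linear decoding of real-valued measurements is also studied as a model of superposition in neural networks. Garg, Kleinberg and Peng [7] show that about $k^2$ measurements, up to logarithms, are needed if every support must be decoded. Sufficient conditions for high-probability recovery appear in [8, 9, 10]. Borobia et al. [10] also show that a linear readout with unit diagonal has mean squared error $\Omega(k/m)$ per coordinate with $m$ measurements. A bound on squared error does not decide whether the ranking is correct. Indeed, our construction relies on rare and very large errors.

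### 1.5 Our Contributions

Table 1 summarizes the results.

- We give explicit binary pools and linear scores that miss at most $\varepsilon k$ defectives using $O(k/\varepsilon)$ tests. No item enters a pool more than once.
- We prove the matching converse $\Omega(k\min\{1/\varepsilon,\log n\})$. It covers every design and every affine score, with no assumption on norms, margins or symmetry.
- For fixed $\varepsilon>0$, the same construction meets the information-theoretic order at every Gaussian noise level.

| Model | Correlation scores | Best linear estimator, fixed $\varepsilon>0$ | Best linear estimator, $\varepsilon\le 1/\log n$ |
|---|---|---|---|
| Noiseless | $O(k\log n)$ | $\Theta(k)$ | $\Theta(k\log n)$ |
| Gaussian | $O((k+\sigma^2)\log n)$ | $\Theta\big(\frac{k\log n}{\log(1+\Gamma)}\big)$ | $\Theta((k+\sigma^2)\log n)$ |
| Z-channel | $O(k\log n)$ | $\Theta(k\log n)$ | $\Theta(k\log n)$ |

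*Table 1. Numbers of tests, with $\Gamma=k/(1+\sigma^2)$. The third column is also optimal among all decoders.*

The construction combines three known ideas: isolating items in blocks and recording three moments [11], disjoint recovery sets from finite geometry [12], and Hadamard weighing [13]. The converse uses an exchangeability argument for leverage scores [14], Eldan's stochastic localization [15], and an inequality of Feige [16].

**Organization.** Section 2 fixes the models and the class of decoders. The theorems are stated in Section 3 and proved in Section 4. Section 5 lists open problems, and the Appendix contains auxiliary lemmas.

## 2 Preliminaries

### 2.1 Basic Notations

Logarithms are natural. We write $F+i$ for $F\cup\{i\}$ and $F-i$ for $F\setminus\{i\}$. For a measure $\nu$, the integral of $g$ is $\nu(g)$.

### 2.2 Quantitative Group Testing

The defective set $D$ is a uniformly random $k$-subset of $[n]$, where $k=\lfloor n^\theta\rfloor$. Its indicator vector is $x^*$. The test matrix $A\in\{0,1\}^{m\times n}$ has entries $a_{t,j}$ and columns $a_j$.

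Let $\varepsilon=\varepsilon_n\in[0,1/2]$. A decoder that outputs a $k$-set $\widehat D$ achieves *$\varepsilon$-recovery* if
$$\Pr\big(|D\setminus\widehat D|>\varepsilon k\big)\to0 .$$
Exact recovery is the case $\varepsilon=0$, where we read $1/\varepsilon$ as $\infty$.

### 2.3 Observation Models

The models are those of [1].

- **Noiseless:** $y=Ax^*$.
- **Gaussian:** $y=Ax^*+\zeta$, with i.i.d. $\zeta_t\sim\mathcal N(0,\sigma^2)$. The variance may depend on $n$.
- **Z-channel:** $y_t=\sum_{j\in D}a_{t,j}z_{t,j}$, with i.i.d. $z_{t,j}\sim\mathrm{Ber}(1-p)$ and fixed $p\in(0,1)$.

We put $\Gamma=k/(1+\sigma^2)$, with $\sigma=0$ outside the Gaussian model.

### 2.4 Decoding Methods

A *linear estimator* is given by $B\in\mathbb R^{n\times m}$, with rows $b_i$, and $\tau\in\mathbb R^n$. It computes
$$S=By+\tau,\qquad \widehat D=\mathrm{TopK}(S,k),$$
breaking ties by index. The triple $(A,B,\tau)$ may be random, independently of $D$ and the noise. The estimator of [1] has $B=A^\top$ and $\tau=0$.

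We write $m_{\rm lin}(\varepsilon)=O(g)$ if some sequence of such triples achieves $\varepsilon$-recovery with $m\le Cg$. We write $m_{\rm lin}(\varepsilon)=\Omega(g)$ if every sequence achieving it has $m\ge cg$ for large $n$. Unless stated otherwise, the constants depend only on $\theta$, and on $p$ for the Z-channel.

## 3 Main Results

### 3.1 Noiseless quantitative group testing

Our main theorem gives the full trade-off between tests and missed defectives.

**Theorem 1 (Noiseless QGT).** *For every $\varepsilon=\varepsilon_n\in[0,1/2]$,*
$$m_{\rm lin}(\varepsilon)=\Theta\big(k\min\{1/\varepsilon,\ \log n\}\big).$$
*The lower bound also holds in both noisy models. If $\varepsilon\to0$, it holds for real matrices $A$ as well.*

### 3.2 Additive Gaussian noise model

**Theorem 2 (Gaussian QGT).** *For every $\sigma$ and every $\varepsilon\in[0,1/2]$,*
$$m_{\rm lin}(\varepsilon)=O\Big(\min\Big\{\frac{k\log n}{\varepsilon\log(1+\Gamma)},\ (k+\sigma^2)\log n\Big\}\Big).$$
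*This bound is tight in the following cases.*

- *If $\varepsilon>0$ is fixed, it is optimal among all decoders up to a factor $O(1/\varepsilon)$.*
- *If $\varepsilon\le1/\log n$, then $m_{\rm lin}(\varepsilon)=\Theta((k+\sigma^2)\log n)$.*
- *If $\sigma^2\le k^{1-\delta}$ for a fixed $\delta>0$, then $m_{\rm lin}(\varepsilon)=\Theta(k\min\{1/\varepsilon,\log n\})$, with constants depending also on $\delta$.*

### 3.3 Noisy Z-channel model

For comparison, standard arguments show that the saving disappears under Z-channel noise.

**Theorem 3 (Z-channel QGT).** *For every $\varepsilon\in[0,1/2]$, we have $m_{\rm lin}(\varepsilon)=\Theta(k\log n)$. The lower bound holds for every decoder.*

## 4 Proofs of Theorems 1, 2 and 3

### 4.1 Proof of Theorem 1

#### 4.1.1 Linear estimator achievability

Lemma 1 gives exact recovery with $O(k\log n)$ tests, so assume $\varepsilon\ge1/\log n$. We describe the construction for any $\sigma\ge0$ with $\Gamma\ge40^{12}$, since Theorem 2 uses it too.

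**Parameters.** Let $Q=\lfloor\Gamma^{1/12}\rfloor$ and $d=\lceil4\log n/\log Q\rceil$. Choose a prime $q\in[Q^2,2Q^2]$. Since $q^2\le k$, there is a power of two $H$ such that $N=q^2H$ lies in $[4k/\varepsilon,8k/\varepsilon]$. Split the items into $N$ blocks of size at most $\lceil n/N\rceil$. Label the blocks by pairs $(P,\alpha)\in\mathbb F_q^2\times[H]$.

**Weighted counts from binary pools.** Suppose each item $j$ has a weight $\omega_j\in\{0,\dots,q\}$. We show that $4N$ tests give the total defective weight of every block as a linear function of the outcomes.

An item $j$ in block $(P,\alpha)$ *marks* $\omega_j$ of the $q$ non-vertical lines through $P$. It also marks every point other than $P$ on those lines. Two lines through $P$ meet nowhere else. Hence, for every point $P'$,
$$\#\{\text{lines through }P'\text{ marked by }j\}-\mathbf 1\{j\text{ marks }P'\}=\omega_j\mathbf 1\{P'=P\}.$$
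For a point or non-vertical line $e$, let $T_{e,\alpha}$ count the defectives that have second label $\alpha$ and mark $e$. Summing the identity over these defectives gives
$$\sum_{\ell\ni P}T_{\ell,\alpha}-T_{P,\alpha}=\sum_{j\in D\cap\text{block}(P,\alpha)}\omega_j.\tag{1}$$

Let $\mathsf H$ be an $H\times H$ Hadamard matrix. For each $e$ and each row $r$ of $\mathsf H$, divide the items marking $e$ into two pools according to the sign of $\mathsf H_{r,\alpha}$. The difference of the two counts is $\sum_\alpha\mathsf H_{r,\alpha}T_{e,\alpha}$. Applying $\mathsf H^{-1}=\mathsf H^\top/H$ gives all the $T_{e,\alpha}$, and hence (1). This takes $2q^2\cdot2H=4N$ tests.

**Scores.** Give the items words $c(j)\in\{0,\dots,Q-1\}^d$ at pairwise Hamming distance at least $d/2$. A greedy choice works, because each word excludes at most $2^dQ^{d/2}\le Q^{3d/4}$ words and $Q^{d/4}\ge n$.

For each $r\in[d]$, run the tests above with each of the three weights $1$, $c_r(j)$ and $c_r(j)^2$. Let $M_{r,0},M_{r,1},M_{r,2}$ be the resulting totals for the block of item $i$. Define
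$$S_i=\sum_{r=1}^d\Big[\big(\tfrac12-c_r(i)^2\big)M_{r,0}+2c_r(i)M_{r,1}-M_{r,2}\Big].\tag{2}$$
This is linear in $y$. Without noise,
$$S_i=\sum_{j\in D\cap\text{block}(i)}\Big(\frac d2-\|c(i)-c(j)\|_2^2\Big).$$
Every non-defective therefore has score at most $0$. A defective that shares its block with no other defective has score $d/2$. It outranks all non-defectives, so it lies in $\widehat D$.

Reveal the defectives one at a time. Each falls in an already occupied block with conditional probability at most $k\lceil n/N\rceil/(n-k)\le\varepsilon/3$. By the Chernoff bound, with probability $1-o(1)$ this happens at most $\varepsilon k/2$ times. Then at most $\varepsilon k$ defectives share a block, and $\varepsilon$-recovery follows.

The number of tests is
$$12dN\le\frac{96dk}{\varepsilon}=O\Big(\frac{k\log n}{\varepsilon\log\Gamma}\Big).\tag{3}$$
For $\sigma=0$ this is $O(k/\varepsilon)$. ∎

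#### 4.1.2 Converse bound

In the construction, rare and very negative entries of $BA$ prevent false positives. We first show that when $m\ll k/\varepsilon$, such entries are too rare to help. We then make a cheap change of measure that lifts the score of a random item above that of a defective.

**Setup.** Suppose the lower bound fails for every constant. A diagonal choice gives a sequence $n\to\infty$ along which the failure probability vanishes and $m=o(k\min\{1/\varepsilon,\log n\})$.

Fix $(A,B,\tau)$ and the noise at values for which the failure probability is at most its average. Absorb $B\zeta$ into $\tau$, or the $z_{t,j}$ into $A$. The scheme is now noiseless and deterministic. Perturb $\tau$ slightly so that ties never occur and the output is unchanged.

Put $R=m/k$. Lemma 2 gives $R=\Omega(1)$, so $\varepsilon\to0$. This is the only use of the fact that $A$ is binary. After adding empty tests and increasing $\varepsilon$ if necessary,
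$$R\ge1,\qquad\varepsilon\ge1/\log n,\qquad\varepsilon R\to0.\tag{4}$$
In particular $R=o(\log n)$. Write $S_i(D)$ and $\widehat D(D)$ for the scores and the output on input $D$. All asymptotic bounds below are uniform in the items concerned.

**Step 1: Comparison with a reference item.** Choose a uniform item $u$ and a uniform $(k-1)$-set $F\subset[n]-u$. For $i\ne u$, define
$$Z_i(F)=S_i(F+u)-S_u(F+u),\qquad w_i=\langle b_i-b_u,\,a_i-a_u\rangle.$$
Call $i$ *high* at $F$ if $Z_i(F)>0$, and *low* at $F$ if $Z_i(F)<-w_i$. For $i\notin F$,
$$S_i(F+i)-S_u(F+i)=Z_i(F)+w_i,$$
so a low item is outranked by $u$ on input $F+i$.

Let $\mathcal G$ be the event that at most $k$ items are high and at most $4\varepsilon n$ are low. We claim that
$$\Pr(\mathcal G)=1-o(1).\tag{5}$$
The item $u$ is a random defective of $F+u$. It is therefore reported with probability at least $1-\varepsilon-o(1)$, and in that case fewer than $k$ items are high.

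For the low items we need a stability estimate. Fix $u$ and $i$, take a uniform $(k-1)$-subset of $[n]\setminus\{u,i\}$, and swap a random element for a random non-element. This changes whether $i$ is low with probability at most $(k-1)^{-1/2}$. To see this, draw $k-1$ disjoint random pairs, select one item from each by a fair coin, and flip a random coin. Being low is a linear threshold function of the coins. Its influences are the absolute values of its degree-one Fourier coefficients, so they sum to at most $\sqrt{k-1}$ by Parseval's identity.

Let $r=\lceil\log^2n\rceil$. Form $D$ from $F$ by deleting $r-1$ random elements and adding distinct random items $i_1,\dots,i_r\notin F+u$. Then $D$ is uniform. Given $D$, the $i_\ell$ are a uniform sample from $D$, and $u$ is uniform outside $D$. In particular $u\notin\widehat D(D)$ with probability $1-o(1)$.

Each set $D-i_\ell$ is reached from $F$ by $r-1$ swaps of the kind just described. Since $r^2/\sqrt{k}\to0$, with probability $1-o(1)$ every $i_\ell$ that is low at $F$ is also low at $D-i_\ell$, and is therefore missed on input $D$.

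Now $\varepsilon r\to\infty$, so Chernoff bounds apply to the sample. If at most $\varepsilon k$ defectives are missed, then with probability $1-o(1)$ at most $2\varepsilon r$ of the $i_\ell$ are missed. If more than $4\varepsilon n$ items are low at $F$, then with probability $1-o(1)$ more than $2\varepsilon r$ of the $i_\ell$ are low, because $k=o(\varepsilon n)$. The first condition holds with probability $1-o(1)$, so the second has probability $o(1)$. This proves (5).

**Step 2: Large entries are rare.** Choose distinct items $u,v,i$ uniformly. In this step, $\Pr_F$ denotes probability over $F$ alone. Put
$$\delta_+=\sqrt{k/n},\qquad\delta_-=\sqrt{\varepsilon/R}.$$
By (4), $\varepsilon=o(\delta_-)$ and $R(\delta_++\delta_-)=o(1)$. By (5) and Markov's inequality, the following hold for a $1-o(1)$ fraction of triples.

- **(a)** The set $J_0=\{j\ne u:\Pr_F(\mathcal G\mid j\in F)\ge0.9\}$ has size $n-o(n)$ and contains $i$.
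- **(b)** The probability that $i$ is high or low is $o(1)$, both unconditionally and given $v\in F$.
- **(c)** $\Pr_F(i\text{ high},\ \mathcal G)\le\delta_+$ and $\Pr_F(i\text{ low},\ \mathcal G)\le\delta_-$.

Since there are no ties, (b) forces $w_i>0$. Define
$$V_{ij}=\frac{\langle b_i-b_u,\,a_j-a_v\rangle}{w_i}.$$
Then
$$Z_i(F)/w_i=\beta_i+\sum_{j\in F}V_{ij}\tag{6}$$
for a constant $\beta_i$. The item $i$ is neither high nor low exactly when (6) lies in $[-1,0]$. We need two more properties.

- **(d)** $V_{ii}\ge1/2$.
- **(e)** $\frac kn\sum_{j\ne u}\min\{V_{ij}^2,1\}=O(1)$.

The numbers $\langle b_i-b_u,a_i-a_v\rangle$ and $\langle b_u-b_i,a_u-a_v\rangle$ sum to $w_i$, and exchanging $i$ with $u$ exchanges them. So (d) holds for at least a $1/2-o(1)$ fraction of triples.

For (e), fix $u,i$ satisfying the unconditional part of (b). Generate $F$ from $k-1$ disjoint random pairs and fair signs $e_r$. Let $\xi_r$ be the difference of the two values $V_{ij}$ in pair $r$, which does not depend on $v$. If $\sum\xi_r^2>2$, the Paley–Zygmund inequality gives $|\sum e_r\xi_r|>1$ with probability at least $1/12$. In that event, one of the sign vectors $\pm e$ puts (6) outside $[-1,0]$. Hence $Y=\sum\min\{\xi_r^2,1\}$ exceeds $2$ with probability $o(1)$.

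The pairs are uniform subject to being disjoint, so $\operatorname{Var}Y\le\mathbb EY+O(1/n)(\mathbb EY)^2$. Chebyshev's inequality then gives $\mathbb EY=O(1)$. Up to a factor $1+o(1)$, $\mathbb EY$ is the average over $v$ of the left side of (e). With a large enough constant, (e) thus holds for a $0.9$ fraction of triples.

We can therefore fix $u,v$ and a set $I_0\subset J_0$ of at least $n/3$ items $i$ satisfying (a)–(e). For $i\in I_0$ we claim
$$\#\{j\in J_0:V_{ij}>1\}\le\frac{2\delta_+n}{k},\qquad\#\{j\in J_0:V_{ij}<-1\}\le\frac{2\delta_-n}{k}.\tag{7}$$
Let $U$ be any subset of the first set with $|U|\le n/(10k)$. Fix $j\in U$ and condition on $j\in F$. The law of $F-j$ is within total variation distance $O(k/n)$ of the law of $F-v$ given $v\in F$. Since $V_{iv}=0$, property (b) shows that $i$ is high with conditional probability $1-o(1)$. The events $\mathcal G$ and $F\cap U=\{j\}$ each have conditional probability at least $0.9$. Summing these disjoint contributions over $j$ gives
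$$\delta_+\ge\Pr_F(i\text{ high},\ \mathcal G)\ge\frac{|U|k}{2n}.$$
Since $\delta_+=o(1)$, this rules out $|U|=\lfloor n/(10k)\rfloor$. So we may take $U$ to be the whole set, which proves the first bound. The second is proved in the same way.

**Step 3: Low rank bounds the large entries.** Sample $400m$ items independently and uniformly from $J_0$. For $i\in I_0$, the bounds (7) show that some sampled $j$ has $|V_{ij}|>1$ with probability $O(R(\delta_++\delta_-))=o(1)$. By (e) and Markov's inequality, with probability at least $0.99$,
$$\sum_{j\text{ sampled}}V_{ij}^2=O(R).\tag{8}$$

Call $j$ *spanned* if $a_j-a_v$ is a linear combination of the sampled vectors $a_{j'}-a_v$ with a coefficient vector of Euclidean norm at most $1$. A fresh uniform $j\in J_0$ is spanned with probability at least $0.995$.

Indeed, form the matrix with these $400m+1$ vectors as columns, and let $\Pi$ be the orthogonal projection onto its row space. If $\Pi_{\ell\ell}<1$, column $\ell$ is a combination of the others with coefficients $\Pi_{r\ell}/(1-\Pi_{\ell\ell})$. Their squares sum to $\Pi_{\ell\ell}/(1-\Pi_{\ell\ell})$. Since $\operatorname{tr}\Pi\le m$, at most $2m$ diagonal entries exceed $1/2$. The columns are exchangeable, which gives the claim.

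So for some sample there is a set $J\subset I_0$ of at least $n/4$ items that satisfy (8) and are spanned. By Cauchy–Schwarz, $|V_{ij}|=O(\sqrt R)$ for all $i,j\in J$. Combining this with (e) and (7),
$$\frac kn\sum_{j\in J}V_{ij}^2\le O(1)+O(R)(\delta_++\delta_-)=O(1)\qquad(i\in J).\tag{9}$$

**Step 4: Moving the largest entries to the diagonal.** Let $f(h)$ be the size of a maximum matching in the bipartite graph $\{(i,j)\in J\times J:V_{ij}\ge h\}$. By (d), $f(1/2)\ge n/4$. Choose $h\in\{4^\ell/2:\ell\ge0\}$ to maximize $hf(h)$. Then
$$h=O(\sqrt R),\qquad f(h)\ge\frac n{8h},\qquad f(4h)\le\frac{f(h)}4.$$
By König's theorem, at most $f(h)/4$ rows and columns cover all entries that are at least $4h$. Delete the edges touching them from a maximum matching at level $h$. Let $\mathcal X$ be the set of remaining columns, so $|\mathcal X|\ge n/(11h)$.

Write $i(x)$ for the row matched to $x\in\mathcal X$, and put $W(x,x')=V_{i(x),x'}$. This is an affine function of $a_{x'}$, and
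$$W(x,x)\ge h,\qquad W(x,x')<4h\qquad(x,x'\in\mathcal X).\tag{10}$$
Let $\nu$ be uniform on $\mathcal X$, and let $\lambda=\mathbb E|F\cap\mathcal X|\ge k/(12h)$. By (9) and (7), every $x\in\mathcal X$ satisfies
$$\lambda\,\nu\big(W(x,\cdot)^2\big)=O(1),\qquad\lambda\,\nu\{W(x,\cdot)>1\}\le2\delta_+.\tag{11}$$
In particular, $\mu_x=\nu(W(x,\cdot))$ is $o(1)$.

**Step 5: A change of measure.** Define a law $\mathbb P$ as follows.

1. Draw $X\sim\nu$.
2. Independently draw $F\setminus\mathcal X$ from its usual law. This determines $s=|F\cap\mathcal X|$.
3. Draw $X_1,\dots,X_s$ i.i.d. from $\nu$.
4. Complete the set of their values to an $s$-subset of $\mathcal X$ uniformly at random, and take it as $F\cap\mathcal X$.

Under $\mathbb P$, the set $F$ is uniform and independent of $X$. Equation (6) becomes
$$\frac{Z_{i(x)}(F)}{w_{i(x)}}=E_x+\sum_{r=1}^sW(x,X_r)+\Delta_x.\tag{12}$$
Here $E_x$ depends only on $x$ and $F\setminus\mathcal X$, and $\Delta_x$ corrects for repeated samples. Explicitly, $\Delta_x=\sum_{j\in\mathcal X}\eta_jW(x,j)$, where $\eta_j=\mathbf 1\{j\in F\}-\#\{r:X_r=j\}$.

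The $\eta_j$ are exchangeable, they sum to zero, and $\mathbb E\sum\eta_j^2=\mathbb E[s(s-1)]/|\mathcal X|\le\lambda^2/|\mathcal X|$. Therefore
$$\mathbb E\Delta_x^2\le2\nu\big(W(x,\cdot)^2\big)\frac{\lambda^2}{|\mathcal X|}=O(k/n).\tag{13}$$
By (11), the variable $\sum_rW(x,X_r)-s\mu_x$ has second moment $O(1)$. By (b), the left side of (12) is at least $-1$ with probability $1-o(1)$. So there is a constant $C_0\ge0$ such that
$$\mathbb P(E_X+s\mu_X\ge-C_0)\ge0.9.\tag{14}$$

Put $C_1=2C_0+10$ and $T=C_1/(h\lambda)=O(1/k)$. Let $K$ be the kernel of Lemma 3 for $\nu$, the vectors $a_x$, and this $T$. Define $\mathbb Q$ like $\mathbb P$, except that the $X_r$ are i.i.d. with density $K(X,\cdot)$ relative to $\nu$. The law of $(X,F\setminus\mathcal X)$ is unchanged, so (14) also holds under $\mathbb Q$. By Lemma 3(iii),
$$\kappa:=\mathrm{KL}(\mathbb Q\|\mathbb P)=\lambda\,(\nu\otimes\nu)(K\log K)\le\frac{\lambda mT^2}2=O(R/h)=o(\log n).$$
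Data processing gives $\mathbb Q(\mathcal E)\le(\kappa+\log2)/\log(1/\mathbb P(\mathcal E))$ for every event $\mathcal E$. Thus
$$\mathbb P(\mathcal E)\le n^{-\Omega(1)}\quad\Longrightarrow\quad\mathbb Q(\mathcal E)=o(1).\tag{15}$$
In particular, (13) shows that $|\Delta_X|\le1$ with $\mathbb Q$-probability $1-o(1)$.

**Step 6: Under $\mathbb Q$, the item $i(X)$ is often high.** By Lemma 3(i), the mean of $\sum_rW(X,X_r)$ given $X$ and $F\setminus\mathcal X$ is
$$s\mu_X+s(1-e^{-T})\big(W(X,X)-\mu_X\big).$$
Since $s/\lambda\to1$ in probability, (10) shows that this is at least $s\mu_X+C_1/2$ with probability $1-o(1)$.

Next we replace $W$ by $\overline W=\min\{W,1\}$. Let $\pi=(\nu\otimes\nu)(K\mathbf 1\{W>1\})$. Integrate the inequality $K\phi\le K\log K-K+e^\phi$ with $\phi=\log(1/\delta_+)\mathbf 1\{W>1\}$. By (11), this gives
$$\lambda\pi\log(1/\delta_+)\le\kappa+2.$$
By (10), the expected decrease of the sum is at most
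$$4h\lambda\pi=O\Big(\frac{h\kappa+h}{\log n}\Big)=O\Big(\frac R{\log n}\Big)=o(1).$$
So with probability $1-o(1)$, the conditional mean of $\sum_r\overline W(X,X_r)$ is at least $s\mu_X+C_1/2-1$.

On that event, the variables $(1-\overline W(X,X_r))/2$ are conditionally independent and nonnegative, with means at most $1$. By Lemma 4, with conditional probability at least $1/13$,
$$\sum_rW(X,X_r)\ge\sum_r\overline W(X,X_r)\ge s\mu_X+C_1/2-3.$$
If also the event in (14) holds and $|\Delta_X|\le1$, then (12) is at least $-C_0+C_1/2-4>0$. Hence
$$\mathbb Q\big(i(X)\text{ high}\big)\ge0.9/13-o(1).\tag{16}$$

**Step 7: Under $\mathbb Q$, the set $F$ is still nearly uniform.** Put $\Lambda_r(x)=\prod_{\ell\le r}K(x,X_\ell)$. Given $F\setminus\mathcal X$, this is a $\mathbb P$-martingale of mean one, and $d\mathbb Q/d\mathbb P=\Lambda_s(X)$. Let $\Lambda'_r(x)$ be the same martingale, stopped when it first exceeds $k^{1/4}$.

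The process for $x=X$ stops with $\mathbb P$-probability at most $k^{-1/4}$. By (15), it stops with $\mathbb Q$-probability $o(1)$. So $\mathbb Q$ is within $o(1)$ in total variation of the law with density $\Lambda'_s(X)$.

After $X$ is integrated out, that density is $\nu(\Lambda'_s)$. The $r$-th increment of the martingale $\nu(\Lambda'_r)$ has the form
$$\sum_x\nu(x)g(x)\big(K(x,X_r)-1\big),$$
where $0\le g\le k^{1/4}$ and $g$ is determined by the earlier samples. By Lemma 3(ii), its second moment is at most $T^2k^{1/2}$. Thus
$$\mathbb E_{\mathbb P}\big(\nu(\Lambda'_s)-1\big)^2\le k^{3/2}T^2=o(1).$$
The laws of $F$ under $\mathbb P$ and $\mathbb Q$ are therefore within $o(1)$ in total variation. We may take $u$ in Step 2 to satisfy $\Pr_F(\mathcal G)=1-o(1)$, since by (5) all but $o(n)$ choices do. Then $\mathbb Q(\mathcal G)=1-o(1)$, and (16) gives
$$\mathbb Q\big(i(X)\text{ high},\ \mathcal G\big)\ge0.9/13-o(1).$$
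By (c), the same event has $\mathbb P$-probability at most $\delta_+=n^{-\Omega(1)}$. This contradicts (15). ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Linear estimator achievability

Lemma 1 gives the second term of the minimum. If $\varepsilon<1/\log n$ or $\Gamma<40^{12}$, that term is at most a constant times the first, and we are done.

Otherwise use the construction of Section 4.1.1. After the Hadamard matrix is inverted, the $T_{e,\alpha}$ carry independent Gaussian errors of variance $2\sigma^2/H$. The error in (1) has variance
$$\frac{2(q+1)\sigma^2}{H}\le\frac{q^3\sigma^2}{k}\le\frac{8Q^6}{\Gamma}\le\frac8{Q^6}.$$
The $3d$ totals in (2) come from disjoint sets of tests, and their coefficients are at most $Q^2$ in absolute value. So the error in each score is Gaussian with variance at most $24d/Q^2$.

Since $Q\ge40$, this error reaches $d/4$ in absolute value with probability at most $2\exp(-dQ^2/768)\le2n^{-2}$. By a union bound, with probability $1-o(1)$ every defective that is alone in its block still outranks every non-defective. The number of tests is given by (3). ∎

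#### 4.2.2 Converse bound

By Lemma 2, every decoder needs $\Omega(k\log n/\log(1+\Gamma))$ tests. This proves the first case. The same bound is $\Omega(\sigma^2\log n)$, because $\log(1+\Gamma)\le\Gamma$. Together with Theorem 1, this proves the second case. In the third case $\log(1+\Gamma)=\Theta(\log n)$ and $\sigma^2\le k$, so the upper bound matches Theorem 1. ∎

### 4.3 Proof of Theorem 3

The upper bound is Lemma 1 and the lower bound is Lemma 2. ∎

## 5 Future Directions

We have not optimized constants, and those of the construction are large. The leading constant in Theorem 1 is open, for fixed $\varepsilon$ and for exact recovery.

Under Gaussian noise, a gap remains when $1/\log n\ll\varepsilon\ll1$ and $\Gamma$ tends to infinity more slowly than every power of $n$. We expect the upper bound of Theorem 2 to be tight there up to factors logarithmic in $1/\varepsilon$, but we have not proved this.

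## Appendix

The first lemma is the known guarantee for correlation scores [1, 5, 6]. We prove it for centered scores, because centering is needed with $\mathrm{Ber}(1/2)$ pools. For the raw score $A^\top y$ written in [1], the noiseless difference between a defective and a non-defective has mean $m/4$ but variance $(1+o(1))mk^2/8$.

**Lemma 1.** *In each model, a linear estimator achieves exact recovery with $O((k+\sigma^2)\log n)$ tests.*

*Proof.* Set $p=0$ outside the Z-channel model. Take i.i.d. $\mathrm{Ber}(1/2)$ entries, and let
$$S_j=\sum_t(2a_{t,j}-1)\big(y_t-(1-p)k/2\big).$$
In each summand, the centered contribution of a defective $j$ to its own score lies in $[-1,1]$ and has mean $(1-p)/2$. Given the variables of item $j$, the rest has mean zero and is subgaussian with variance proxy $k/4+\sigma^2$.

Thus $\mathbb ES_j=m(1-p)x_j^*/2$, and $S_j$ has variance proxy $m(k/4+\sigma^2+1)$. For $m=C(k+\sigma^2)\log n$ with $C$ large, a union bound shows that with probability $1-o(1)$ all scores are within less than $m(1-p)/4$ of their means. ∎

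**Lemma 2.** *For binary $A$ and any decoder, $\varepsilon$-recovery requires $m=\Omega(k\log n/\log(1+\Gamma))$ in the noiseless and Gaussian models, and $m=\Omega(k\log n)$ in the Z-channel model.*

*Proof.* Condition on $A$. At most $2^k\binom n{\lfloor k/2\rfloor}$ sets of size $k$ share at least half their elements with a given one. Fano's inequality therefore gives $I(D;y)\ge(1/2-o(1))k\log(n/k)$.

Let $U_t=(Ax^*)_t$, so that $I(D;y)\le\sum_tI(U_t;y_t)$. The variable $U_t$ is hypergeometric, with some mean $\mu$ and variance at most $\min\{\mu,k/4\}$. In the first two models,
$$I(U_t;y_t)\le\min\Big\{\log(k+1),\ \tfrac12\log\Big(1+\frac k{4\sigma^2}\Big)\Big\}=O(\log(1+\Gamma)).$$

For the Z-channel, we may assume $\mu>0$. Comparing $y_t$ with a Poisson variable of the same mean gives
$$I(U_t;y_t)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Bin}(U_t,1-p)\,\big\|\,\mathrm{Poi}((1-p)U_t)\big)+(1-p)\,\mathbb E\Big[U_t\log\frac{U_t}\mu\Big].$$
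The last expectation is at most $\operatorname{Var}(U_t)/\mu\le1$. For $U_t=r$, the likelihood ratio in the first term at the value $\ell$ is $\Pr(\mathrm{Poi}(pr)=r-\ell)/\Pr(\mathrm{Poi}(r)=r)$. This is $O(p^{-1/2})$ by Stirling's formula. So $I(U_t;y_t)=O(1)$. ∎

The next lemma is obtained by drawing two samples from Eldan's localization process [15].

**Lemma 3.** *Let $\nu$ be a probability measure with full support on a finite set, let $a_x\in\mathbb R^m$ have $\nu$-mean $\bar a$, and let $T>0$. There is a symmetric function $K\ge0$ with $\nu(K(x,\cdot))=1$ for all $x$ such that, writing $(Kg)(x)=\nu(K(x,\cdot)g)$:*

- *(i) $(Ka)(x)=\bar a+(1-e^{-T})(a_x-\bar a)$ for all $x$;*
- *(ii) $\|Kg-\nu(g)\|_{L^2(\nu)}\le T\|g\|_{L^2(\nu)}$ for all $g$;*
- *(iii) $(\nu\otimes\nu)(K\log K)\le mT^2/2$.*

*Proof.* Fix $\gamma>0$ and a standard Brownian motion $\mathbf B_t$ in $\mathbb R^m$, with filtration $\mathcal F_t$. Let $\nu_t=L_t\nu$, with mean $\bar a_t$ and covariance $\Sigma_t$, solve
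$$dL_t(x)=L_t(x)\langle z_t(x),d\mathbf B_t\rangle,\qquad L_0=1,\qquad z_t(x)=(\Sigma_t+\gamma I)^{-1/2}(a_x-\bar a_t).$$
The coefficients are smooth and bounded on the simplex of densities, and $\nu_t(z_t)=0$. So the solution exists for all time, $\nu_t$ is a probability measure, and each $L_t(x)$ is a positive martingale. Put
$$K(x,x')=\mathbb E[L_T(x)L_T(x')].$$
This kernel is symmetric and positive semidefinite, and $K1=1$.

*Proof of (ii).* We have $d\nu_t(g)=\langle\nu_t(gz_t),d\mathbf B_t\rangle$. Since $\nu_t(z_tz_t^\top)\preceq I$, also $\|\nu_t(gz_t)\|^2\le\nu_t(g^2)$. The process $\nu_t(g^2)$ is a martingale, so
$$\mathbb E\big[(\nu_T(g)-\nu_t(g))^2\mid\mathcal F_t\big]\le(T-t)\,\nu_t(g^2).\tag{17}$$
For $\nu(g)=0$, the case $t=0$ reads $\nu(g\,Kg)\le T\nu(g^2)$. As $K$ is positive semidefinite, (ii) follows.

*Proof of (iii).* Given the process, draw $X,X'$ independently from $\nu_T$. Their joint density relative to $\nu\otimes\nu$ is $K$. Put
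$$\Phi(x,x')=\int_0^T\langle z_t(x),z_t(x')\rangle\,dt.$$
The variable $L_T(x)L_T(x')e^{-\Phi(x,x')}$ is the exponential martingale with integrand $z_t(x)+z_t(x')$, so it has mean one. Equivalently, $\mathbb E[e^{-\Phi(X,X')}\mid X,X']=1/K(X,X')$. By Jensen's inequality,
$$\mathbb E\log K(X,X')\le\mathbb E\,\Phi(X,X')=\int_0^T\mathbb E\|\nu_T(z_t)\|^2\,dt\le\int_0^Tm(T-t)\,dt=\frac{mT^2}2.$$
The last inequality is (17) applied to each coordinate of the $\mathcal F_t$-measurable function $z_t$.

*Proof of (i).* Fix $x$ and let $\varphi(t)=\mathbb E[L_t(x)(a_x-\bar a_t)]$. Since $d\bar a_t=\Sigma_t(\Sigma_t+\gamma I)^{-1/2}d\mathbf B_t$, Itô's formula gives
$$\varphi'(t)=-\varphi(t)+\mathbb E[L_t(x)\,r_t(x)],\qquad r_t(x)=\gamma(\Sigma_t+\gamma I)^{-1}(a_x-\bar a_t).$$
Here $\nu_t(\|r_t\|^2)=\gamma^2\operatorname{tr}\big(\Sigma_t(\Sigma_t+\gamma I)^{-2}\big)\le m\gamma$. So the error term has norm at most $\sqrt{m\gamma}/\nu(x)$, and $\varphi(T)\to e^{-T}(a_x-\bar a)$ as $\gamma\to0$. Moreover $(Ka)(x)=a_x-\varphi(T)$.

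The kernels are bounded by $1/\min_x\nu(x)$. A subsequential limit as $\gamma\to0$ therefore satisfies (i)–(iii). ∎

**Lemma 4 (Feige).** *If $Y_1,\dots,Y_s$ are independent and nonnegative with $\mathbb EY_r\le1$, then $\Pr\big(\sum_rY_r<\sum_r\mathbb EY_r+1\big)\ge1/13$.*

*Proof.* This is Theorem 1 of [16] with $\delta=1$. ∎
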